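# The Price of a Reward Shift, Instance by Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker tests $K$ options for $N$ rounds and then keeps one of them for $M=T-N$ further rounds, in which outcomes are scored by a different reward function. Jiang, Tang, and Zhang (2026) showed that the worst-case regret is $T\sqrt{K/N}+K^{1/3}M^{2/3}$ up to logarithmic factors. We replace the second term by an explicit function $\Phi$ of the instance, which never exceeds $2K^{1/3}M^{2/3}$ and can be polynomially smaller. Our algorithm, Metered Arm Eliminations for Commitment (MAEC), has regret $O(T\sqrt{K/N}+\Phi)$ on every instance, with a universal constant and without being told $N$. A matching lower bound shows that $\Phi$ cannot be improved at any instance where it dominates and the commitment rewards have variance bounded below. As consequences, we remove all logarithmic factors from the worst-case rate and determine the minimax regret of every pair of reward functions up to universal constants. We also show that policies whose exploration ignores its own short-run cost miss our bound by a polynomial factor.

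## 1. Introduction

A firm that expects a change of rules has two uses for the time before the change. It can earn under the current rules, or it can learn which option to adopt under the new ones. The conflict between these uses varies from case to case. Learning is expensive when the contenders for adoption perform badly today, and almost free when they perform well.

Jiang, Tang, and Zhang (2026) model this situation as a bandit problem with a post-commitment reward shift. Their algorithm, RAEC, fixes in advance the accuracy to which it learns the post-shift rewards. They prove that this is optimal in the worst case, up to logarithmic factors. In that worst case, every informative trial costs a constant amount of current reward.

**Example 1 (Inexpensive trials).** Take two arms and $N=T/2$. Suppose that their current mean rewards differ by $T^{-a}$, for an unknown $a\in[0,1/2]$. If their post-shift means differ by $T^{-1/3}$, the guarantees for RAEC are of order at least $T^{2/3}$, whatever the value of $a$. Our algorithm has regret $O(T^{(2-a)/3})$ for all post-shift means.

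This leads to the question we study.

> *What does a reward shift cost on a given instance, and can one policy pay only that cost without knowing the instance or the commitment date?*

### 1.1 Main Results

Let $f$ and $g$ be the reward functions before and after the shift, and put $F=T\sqrt{K/N}$. This is the order of the minimax regret when there is no shift at all. Section 2 defines a quantity $\Phi_M(\mathcal I)$ from the gaps of an instance $\mathcal I$. We prove the following.

- *Upper bound (Theorem 1).* Given only $K$ and $M$, MAEC has regret $O(F+\Phi_M(\mathcal I))$ for every instance and every $N\ge K$. This implies the main theorem of Jiang et al. with all logarithmic factors removed.
- *Lower bound (Theorem 2).* Any policy with such a guarantee has regret $\Omega(\Phi_M(\mathcal I))-F$ on each instance whose commitment rewards have variance bounded below.
- *Need for adaptivity (Proposition 2).* Every policy that explores for commitment without looking at the $f$-rewards misses our bound by a factor $\Omega(T^{1/9})$. This includes RAEC with any tuning.
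- *Every pair of reward functions (Theorem 3).* For $K\ge3$ and functions $f,g$ of unit range, the minimax regret is $\Theta(F+(DK)^{1/3}M^{2/3})$, where $D=\sup(f-g)-\inf(f-g)$. Arbitrary ranges are also covered.

| | Jiang et al. (2026) | This paper |
|---|---|---|
| Worst case over all $f,g$ | $\widetilde\Theta(F+K^{1/3}M^{2/3})$ | $\Theta(F+K^{1/3}M^{2/3})$ |
| Given $f,g$ of unit range | upper bound, with logarithms | $\Theta(F+(DK)^{1/3}M^{2/3})$ |
| Given instance | tight as $T\to\infty$ with gaps fixed | tight at every horizon, up to additive $O(F)$ |
| Commitment date $N$ | known | may be unknown |

*Table 1. Comparison of guarantees. Tightness on a given instance is meant in the sense of Theorem 2.*

Jiang et al. close their paper by asking about an unknown commitment date and about finer relations between $f$ and $g$. Theorem 1 and Section 6 address both questions.

### 1.2 Related Work

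The closest work is Jiang et al. (2026). The model and the gaps $\gamma_i$ used below are theirs, and their analysis of perturbed affine shifts already contains an upper bound with a factor $D^{1/3}$. When $N$ is known, the logarithms in their worst-case bound can also be removed by standard means, using MOSS (Audibert and Bubeck 2009) and the conversion from cumulative to simple regret of Bubeck et al. (2011). That route does not adapt to the instance, and it falls under Proposition 2.

Several papers charge for samples in best-arm identification. Harding and Kandasamy (2025) minimize simple regret plus a known, common cost per pull. Their gap-dependent bounds resemble $\Phi$ in the equal-cost case, and they match up to polylogarithmic factors when the gaps are not too small. Kanarios et al. (2024) allow unknown arm-dependent costs that are bounded away from zero, and they obtain optimality as the error probability vanishes. Qin and Russo (2024) give a sharp asymptotic theory of costs during and after an experiment. Recent work on gap entropy (Aronow et al. 2026, Yao et al. 2026) concerns exact identification at fixed confidence with equal costs. In our problem the costs are unknown and may be zero, and all gaps may depend on the horizon.

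We build on several known ideas. Our selection routine is a weighted form of median elimination (Even-Dar et al. 2006). Screening arms against its output follows Karnin et al. (2013). The schedule for repeating tests is the binary-counter rebuilding scheme of Bentley and Saxe (1980), and the stopping rule is a rent-or-buy rule (Karlin et al. 1988). The notion of optimality in Theorem 2, under which a gain at one instance forces a loss at a nearby one, follows Cai and Low (2015).

## 2. Preliminaries

There are $K\ge2$ arms, an outcome space $O$, and reward functions $f,g:O\to[0,1]$. An instance $\mathcal I=(\nu_1,\dots,\nu_K)$ is a list of arbitrary distributions on $O$. A pull of arm $i$ reveals an independent outcome drawn from $\nu_i$. A policy pulls arms adaptively for $N\ge K$ rounds and then commits to an arm $J$ for $M=T-N$ rounds.

Let $\mu_{f,i}$ be the mean of $f$ under $\nu_i$, let $\mu_f^*=\max_i\mu_{f,i}$, and let $\Delta_{f,i}=\mu_f^*-\mu_{f,i}$. Define the same quantities for $g$. If $T_i$ is the number of pulls of arm $i$ in the first $N$ rounds, the regret is

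$$\mathrm{REG}(\mathcal I)=\sum_{i}\Delta_{f,i}\,\mathbb E[T_i]+M\,\mathbb E[\Delta_{g,J}].$$

We call the first term $\mathrm{REG}_{\exp}(\mathcal I)$. We allow $M$ to be any positive real number, and we write

$$F=\sqrt{KN}+M\sqrt{K/N}.$$

**The price of the shift.** Let $\gamma_i=|\mu_{g,i}-\max_{j\ne i}\mu_{g,j}|$. This equals $\Delta_{g,i}$ unless $i$ is the unique $g$-optimal arm. For $\gamma\ge0$ and $\varepsilon>0$, put

$$h(\gamma,\varepsilon)=\frac{1+\log\big(\max\{\gamma,\varepsilon\}/\varepsilon\big)}{\max\{\gamma,\varepsilon\}^2}.$$

We define

$$W(\varepsilon)=\sum_i\Delta_{f,i}\,h(\gamma_i,\varepsilon),\qquad \Phi_M(\mathcal I)=\inf_{\varepsilon>0}\{M\varepsilon+W(\varepsilon)\}.\tag{1}$$

Roughly, arm $i$ needs $h(\gamma_i,\varepsilon)$ pulls before the expected commitment gap can fall to $\varepsilon$, and each pull costs $\Delta_{f,i}$. The function $h$ is continuous and nonincreasing in each argument, and

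$$h(\gamma,\varepsilon)\le\varepsilon^{-2},\qquad \gamma\, h(\gamma,\varepsilon)\le\varepsilon^{-1},\qquad h(\gamma/2,\varepsilon)\le4h(\gamma,\varepsilon).\tag{2}$$

**More notation.** The letters $c$ and $C$ denote positive universal constants that may change from line to line. We write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. For a set $A$ of arms, $\mu(A)=\max_{i\in A}\mu_{g,i}$. For weights $w_i$, we write $w(A)=\sum_{i\in A}w_i$.

**Known results.** We use three facts.

- **(K1)** With rewards in $[0,1]$ and a given horizon $n$, MOSS has expected regret at most $49\sqrt{Kn}$ (Audibert and Bubeck 2009).
- **(K2)** If $Z\ge0$ and $\mathbb P(Z>u)\le2e^{-nu^2}$ for all $u>0$, then $\|Z\|_p\le C\sqrt{p/n}$ for all $p\ge1$. By Hoeffding's inequality, this applies to the absolute error of an average of $n$ i.i.d. rewards. By the maximal Azuma inequality, a martingale $(S_t)$ that starts at zero and has at most $n$ increments in $[-1,1]$ satisfies $\|\max_t|S_t|\|_3\le C\sqrt n$.
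- **(K3)** Suppose that two instances differ only in arm $i$, with mutually absolutely continuous laws $\nu_i$ and $\nu_i'$. Let $E$ be an event determined at a bounded stopping time, by which arm $i$ has been pulled $n_i$ times. Then $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))\le\mathbb E[n_i]\,\mathrm{KL}(\nu_i,\nu_i')$ (Kaufmann et al. 2016, Lemma 1). Here $\mathrm{kl}$ is the binary relative entropy, which satisfies $\mathrm{kl}(p,q)\ge2(p-q)^2$.

## 3. Our Algorithm and Results

### 3.1 Our Algorithm

MAEC keeps an incumbent arm, to which it commits whenever the experiment ends. Each epoch halves the bound on the incumbent's error. A meter records what this improvement costs, and exploration stops for good once an improvement costs more than it is worth.

The algorithm uses two subroutines. All pulls are fresh, and ties are broken by index. The first subroutine finds a nearly best arm. It halves the total weight of the remaining arms in each pass, which limits the use of expensive arms.

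> **Select$(A,w,n)$**, for a nonempty set $A$ with positive weights $w$.
>
> Set $S_1=A$. For $q=1,2,\dots$, while $S_q\neq\emptyset$:
>
> 1. Pull each arm of $S_q$ exactly $nq^4$ times, and rank the arms by decreasing average $g$-reward.
> 2. Let $p_q$ be the first arm at which the cumulative weight reaches $w(S_q)/2$. Let $S_{q+1}$ be the set of arms ranked strictly before $p_q$.
> 3. Pull $p_q$ another $nq^4$ times, and let $y_q$ be the average $g$-reward of these pulls.
>
> Return the pair $(p_q,y_q)$ with the largest $y_q$.

The second subroutine removes arms at resolution $2^{-r}$, with confidence governed by an integer $\ell$. Its input $m$ is an estimate of $\mu_f^*$. The integer $\alpha$ is a universal constant fixed in the proof of Lemma 2.

> **Screen$(A,r,\ell,m)$.**
>
> If $A=\{j\}$, return $(A,j)$ without pulling. Otherwise set $n=\alpha\ell4^r$ and proceed as follows.
>
> 1. Pull each $i\in A$ exactly $n$ times, and let $\hat f_i,\hat g_i$ be its average rewards.
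> 2. Set $\hat c_i=(m-\hat f_i)^++2^{-r}$ and $w_i=\hat c_i+|A|^{-1}\sum_{l\in A}\hat c_l$.
> 3. Compute $(j,V)=\mathrm{Select}(A,w,n)$ and then $(j',V')=\mathrm{Select}(A\setminus\{j\},w,n)$.
> 4. If $V-V'>2^{-r}$, set $A^+=\{j\}$. Otherwise set $A^+=\{j\}\cup\{i\in A:\hat g_i\ge V-2^{-r}\}$.
>
> Return $(A^+,j)$.

The second call to Select removes all rivals at once when the leader is clearly ahead. Without it, a few lucky cheap arms could keep an expensive leader under test, at the cost of a factor $\log K$.

As the target accuracy improves, coarse screens must be repeated with higher confidence. Repeating all of them in every epoch would cost a logarithmic factor, so we use a sparser schedule. Let $\mathrm{low}(k)$ be the largest power of two that divides $k$. A level $r\in\{1,\dots,k\}$ is *due* in epoch $k$ if $k-r<2\,\mathrm{low}(k)$.

> **Algorithm 1: Metered Arm Eliminations for Commitment (MAEC).**
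>
> **Input:** $K$ and $M$. Set $A_0=[K]$, and let $J_0=1$ be the incumbent.
>
> For epochs $k=1,2,\dots$:
>
> **Stage I (earning).** Run MOSS on the $f$-rewards seven times independently, each time for $K4^k$ rounds. Let $m_k$ be the median of the seven average rewards.
>
> **Stage II (metered exploration; skipped once exploration has halted).** For each due level $r$, in increasing order, set $(A_r,j)\gets\mathrm{Screen}(A_{r-1},r,k-r+1,m_k)$.
>
> - The *meter* is the sum of $m_k-f(o)$ over the outcomes $o$ seen so far in this stage of this epoch.
> - If the meter exceeds $M2^{-k}$ after some pull, leave the stage and halt exploration permanently.
> - Otherwise, the arm $J_k$ returned at level $k$ becomes the incumbent.
>
> **Commitment.** When the experiment phase ends, commit to the incumbent.

### 3.2 The Regret Upper Bound of Algorithm MAEC

**Theorem 1 (Regret upper bound).** *There is a universal constant $C$ such that, for all $K\ge2$, $M>0$ and $N\ge K$, all reward functions, and all instances $\mathcal I$, MAEC satisfies*

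$$\mathrm{REG}(\mathcal I)\le C\big(F+\Phi_M(\mathcal I)\big).$$

For a simpler form, let $\Gamma=\sum_i(\Delta_{f,i}-\gamma_i)^+$. By (2), $W(\varepsilon)\le K/\varepsilon+\Gamma/\varepsilon^2$. Taking $\varepsilon=\max\{\sqrt{K/N},(\Gamma/M)^{1/3}\}$ in (1) gives $\Phi_M\le F+2\Gamma^{1/3}M^{2/3}$. This proves the following.

**Corollary 1.** *On every instance, MAEC satisfies*

$$\mathrm{REG}(\mathcal I)\le C\Big(\sqrt{KN}+M\sqrt{K/N}+\Gamma^{1/3}M^{2/3}\Big),\qquad\text{where }\Gamma\le K.$$

For comparison, the proof of Theorem 1 of Jiang et al. gives a bound of order

$$\sqrt{KN\log N}+M\sqrt{(K\log M)/N}+(K\log M)^{1/3}M^{2/3}.$$

Corollary 1 improves each of the three terms. In the last term, an arm counts only to the extent that its short-run cost exceeds its commitment gap.

## 4. The Regret Upper Bound Analysis

We first study the *uninterrupted run* of MAEC, which has no deadline and ignores the halting rule. In this run, let $X_k$ be the sum of the $f$-gaps of the arms pulled in Stage II of epoch $k$. Let $Y_k$ be the largest absolute difference, during that stage, between the meter and the sum of the $f$-gaps incurred so far in the stage.

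**Proposition 1.** *There is a universal constant $C_0$ such that, for each $k\ge1$, the uninterrupted run completes epoch $k$ within $C_0K4^k$ rounds of its start. Moreover,*

$$\|\Delta_{g,J_k}\|_3\le C2^{-k},\qquad \sum_{s\le k}\|X_s\|_3\le C\big(W(2^{-k})+K2^k\big),\qquad \|Y_k\|_3\le CK2^k.$$

The proof has three steps. Full details are in Appendix A.

**Step 1.** Select is accurate, and its weighted cost is proportional to the total weight.

**Lemma 1.** *Suppose that $\mathrm{Select}(A,w,n)$ returns $(j,V)$ and pulls arm $i$ a total of $n_i$ times. Its error $\xi=|V-\mu(A)|+\mu(A)-\mu_{g,j}$ satisfies $\|\xi\|_p\le C\sqrt{p/n}$ for all $p\ge1$. On every sample path,*

$$\sum_iw_in_i\le Cn\,w(A),\qquad \Big(\sum_in_i^2\Big)^{1/2}\le Cn\sqrt{w(A)/\min_{i\in A}w_i}.$$

**Step 2.** Screen rarely loses the best arm, and it stops testing arms whose gaps are large.

**Lemma 2.** *Fix integers $r,\ell\ge1$. Let $A$ and $m$ be determined by the past, with $\|m-\mu_f^*\|_3\le C2^{-r}$. Then $\mathrm{Screen}(A,r,\ell,m)$ makes at most $CK\ell4^r$ pulls. Its output $(A^+,j)$ and the sum $X$ of the $f$-gaps of its pulls satisfy:*

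*(a)* $\|\mu(A)-\mu_{g,j}\|_9\le C2^{-r}$ *and* $\|\mu(A)-\mu(A^+)\|_9\le2^{-r-8\ell}$;

*(b)* $\gamma_i\,\mathbb P(i\in A^+,|A^+|\ge2)^{1/9}\le\|\mu_g^*-\mu(A)\|_9+C2^{-r}$ *for every arm $i$;*

*(c)* $\|X\|_3\le C\ell\big(4^r\sum_i\Delta_{f,i}\,\mathbb P(i\in A,|A|\ge2)^{1/3}+K2^r\big)$.

**Step 3.** The schedule keeps every level at nearly full confidence, for a constant overhead.

**Lemma 3.** *For $1\le r\le k$, let $\mathcal D$ be the set of epochs $s\le k$ in which level $r$ is due. Then*

$$\max_{s\in\mathcal D}(s-r+1)\ge\frac{k-r+1}4,\qquad \sum_{s\in\mathcal D}(s-r+1)\le4(k-r+1).$$

To obtain Theorem 1, we compare MAEC with an oracle that stops at the best epoch. Later epochs are cheap, because their allowances $M2^{-k}$ decay geometrically. Halting much earlier is unlikely, because of the third-moment bounds in Proposition 1.

## 5. The Regret Lower Bound

A policy can have zero regret on one instance by guessing. A lower bound at a given instance must therefore also constrain the policy nearby. Call $\mathcal I'$ a *neighbor* of $\mathcal I$ if the two differ in exactly one arm.

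**Theorem 2 (Lower bound at each instance).** *Let $\mathcal I$ be an instance with $v=\min_i\mathrm{Var}_{\nu_i}(g)>0$, and let $\lambda\ge1$. Suppose that a policy satisfies*

$$\mathrm{REG}(\mathcal I')\le\lambda\big(F+\Phi_M(\mathcal I')\big)$$

*at every neighbor $\mathcal I'$ of $\mathcal I$. The policy may be designed with knowledge of $N$, $M$ and $\mathcal I$. Then*

$$\mathrm{REG}_{\exp}(\mathcal I)\ge\frac{v^2}{2^{20}\lambda^3}\,\Phi_M(\mathcal I)-F.$$

By Theorems 1 and 2, MAEC has $F+\mathrm{REG}(\mathcal I)=\Theta(F+\Phi_M(\mathcal I))$, uniformly over instances with $v$ bounded below.

Theorem 2 also limits what any other policy can gain. Suppose that $\Phi_M(\mathcal I)\ge xF$ and that a policy has regret at most $\Phi_M(\mathcal I)/x$ at $\mathcal I$. Then the hypothesis of the theorem can hold only with $\lambda\ge(v^2x)^{1/3}/128$. A polynomial gain at one instance thus forces a polynomial loss at a neighbor.

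Next we show that exploration must react to its cost. Call a policy *cost-blind* if it begins with an exploration stage whose pulls, length, and final choice $J$ depend only on the observed $g$-rewards and on internal randomness. RAEC is cost-blind for every value of its accuracy parameter.

**Proposition 2.** *Let $K=2$, $N=M\ge2$, $O=[0,1]^2$, $f(x,y)=x$ and $g(x,y)=y$. If a cost-blind policy satisfies $\mathrm{REG}\le\lambda(F+\Phi_M)$ on all instances, with $\lambda\ge1$, then $\lambda\ge cN^{1/9}$.*

Both results are proved in Appendix B.

## 6. Extensions

### 6.1 The Minimax Regret of Every Pair of Reward Functions

The minimax lower bound of Jiang et al. is proved for one pair $(f,g)$, namely the two coordinates of the unit square. Since the decision-maker knows $f$ and $g$, it is natural to ask for the minimax regret of the pair at hand. For a function $\phi$ on $O$, write $\omega_\phi=\sup\phi-\inf\phi$.

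**Theorem 3.** *Let $N\ge K\ge3$, and let $f,g$ be nonconstant. Put $D=\omega_\phi$ for $\phi=f/\omega_f-g/\omega_g$. Then, with universal constants,*

$$\inf_{\text{policies}}\ \sup_{\mathcal I}\ \mathrm{REG}(\mathcal I)=\Theta\Big(\omega_f\sqrt{KN}+\omega_gM\sqrt{K/N}+(\omega_fDK)^{1/3}(\omega_gM)^{2/3}\Big).$$

*The upper bound is attained by MAEC on rescaled rewards, without using $D$.*

For the coordinate pair we have $D=2$, so the minimax regret is $\Theta(F+K^{1/3}M^{2/3})$. For $f=g$ of unit range it is $\Theta(F)$. The proof is in Appendix C.

### 6.2 An Unknown Commitment Date within a Known Horizon

Theorem 1 shows that an unknown $N$ costs only a constant factor when $M$ is known. Suppose now that only $T$ is known, so that $M$ is unknown as well.

**Corollary 2.** *MAEC with input $T$ in place of $M$ satisfies, for every $K\le N<T$,*

$$\mathrm{REG}(\mathcal I)\le C\big(T\sqrt{K/N}+\Phi_T(\mathcal I)\big).$$

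*For $N\le T/2$ this is the bound of Theorem 1, up to a constant.*

*Conversely, let $T\ge2K$ be even and let $\lambda\ge1$. Suppose that a policy is not told $N$ and satisfies $\mathrm{REG}\le\lambda(F+\Phi_M)$ on all instances when $N=T/2$. Then for every $N\ge T/2$ and every instance, with $v$ as in Theorem 2,*

$$\mathrm{REG}(\mathcal I)\ge2^{-21}v^2\lambda^{-3}\,\Phi_T(\mathcal I)-\sqrt{2KT}.$$

*Proof.* Replacing the weight $M$ by $T$ can only increase the regret, so the upper bound follows from Theorem 1. By (1), $\Phi_T\le2\Phi_M$ whenever $M\ge T/2$. For the converse, the first $T/2$ pulls have the same law for all $N\ge T/2$. Theorem 2, applied at $N=M=T/2$, bounds the regret of these pulls from below. ∎

## 7. Conclusion

Beyond the regret $F$ that is unavoidable in the worst case even without a shift, the cost of a reward shift on an instance is $\Phi_M$. One policy pays this cost on all instances and for all commitment dates. A predetermined reservation suffices for the worst-case rate, but adapting to the observed cost of exploration gives polynomial gains elsewhere.

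We have not optimized the constants. The term $F$ also remains a worst-case term, and Theorem 1 does not subsume the gap-dependent Proposition 1 of Jiang et al. That bound is smaller on some instances; for example, it is logarithmic on a fixed instance as $T\to\infty$. A finite-horizon characterization below $F$ remains open, as does an extension to concave portfolio rewards.

## References

Aronow, P. M., N. Kallus, P. Lopatto. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.

Bentley, J. L., J. B. Saxe. 1980. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms* 1.

Bubeck, S., R. Munos, G. Stoltz. 2011. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412.

Cai, T. T., M. G. Low. 2015. A framework for estimation of convex functions. *Statistica Sinica* 25.

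Even-Dar, E., S. Mannor, Y. Mansour. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.

Harding, M. O., K. Kandasamy. 2025. Balancing performance and costs in best arm identification. arXiv:2505.20583.

Jiang, P., W. Tang, R. Zhang. 2026. Experimentation and commitment under reward shifts. arXiv:2607.23432.

Kanarios, K., Q. Zhang, L. Ying. 2024. Cost aware best arm identification. arXiv:2402.16710.

Karlin, A. R., M. S. Manasse, L. Rudolph, D. D. Sleator. 1988. Competitive snoopy caching. *Algorithmica* 3.

Karnin, Z., T. Koren, O. Somekh. 2013. Almost optimal exploration in multi-armed bandits. *ICML*.

Kaufmann, E., O. Cappé, A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *JMLR* 17.

Qin, C., D. Russo. 2024. Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification. arXiv:2402.10592.

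Yao, J., J. Zhao, X. Zhou. 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

## Appendix A. Missing Proofs in Section 4

### Proof of Lemma 1

By construction, $w(S_{q+1})<w(S_q)/2$. Hence $w(S_q)\le2^{1-q}w(A)$ and $|S_q|\le2^{1-q}w(A)/\min_iw_i$. Also

$$n_i\le2n\sum_qq^4\,\mathbf 1\{i\in S_q\}.$$

Summing against $w_i$ gives the first pathwise bound. The triangle inequality for the Euclidean norm gives the second.

For the error, put $L_q=\mu(S_q)-\mu(S_{q+1}\cup\{p_q\})$ and $e_q=|y_q-\mu_{g,p_q}|$. Set both to zero if pass $q$ does not occur.

Condition on the history before pass $q$, and fix a best arm $b\in S_q$ and a number $u>0$. Call $i\in S_q$ *misleading* if $\mu_{g,i}<\mu_{g,b}-u$ and $i$ is ranked before $b$. By Hoeffding's inequality, each arm is misleading with probability at most $e^{-nq^4u^2}$.

If $L_q>u$, then every arm of $S_{q+1}\cup\{p_q\}$ is misleading. This set has weight at least $w(S_q)/2$. Markov's inequality for the total weight of the misleading arms therefore gives

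$$\mathbb P(L_q>u)\le2e^{-nq^4u^2}.$$

By (K2), $\|L_q\|_p+\|e_q\|_p\le Cq^{-2}\sqrt{p/n}$.

In pass $q$, the best mean in $S_q\cup\{p_1,\dots,p_{q-1}\}$ drops by at most $L_q$. Thus $\mu^\circ=\max_q\mu_{g,p_q}$ satisfies $0\le\mu(A)-\mu^\circ\le\sum_qL_q$. Moreover, $|V-\mu^\circ|\le\max_qe_q$ and $\mu^\circ-\mu_{g,j}\le2\max_qe_q$. Hence $\xi\le2\sum_qL_q+3\sum_qe_q$, and Minkowski's inequality finishes the proof. ∎

### Proof of Lemma 2

If $|A|=1$, Screen makes no pull and loses nothing, and the event in (b) does not occur. So condition on the past and assume $|A|\ge2$.

Let $\xi$ and $\xi'$ be the errors of the two calls to Select, as defined in Lemma 1. For $i\in A$ put

$$Z_i=\xi+\xi'+|\hat g_i-\mu_{g,i}|.$$

Lemma 1 applies conditionally on the inputs of each call. Together with (K2), it gives a universal constant $C_1$, independent of $\alpha$, such that

$$\|Z_i\|_p\le C_1\sqrt{p/n}=C_12^{-r}\sqrt{p/(\alpha\ell)}\qquad(p\ge1).\tag{3}$$

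We fix $\alpha=\lceil288C_1^2\rceil$.

*Part (a).* The first bound follows from (3). For the second, fix a best arm $b\in A$. Since $j\in A^+$, we have $\mu(A)-\mu(A^+)\le\xi\le Z_b$.

This loss is zero unless $b$ is removed. If $b$ is removed, then $b\ne j$, so $\mu(A\setminus\{j\})=\mu(A)$. Also, either $V-V'>2^{-r}$ or $V-\hat g_b>2^{-r}$. Each of these implies $Z_b>2^{-r}$. Taking $p=72\ell$ in (3), we get

$$\mathbb E\big[(\mu(A)-\mu(A^+))^9\big]\le\mathbb E\big[Z_b^9\mathbf 1\{Z_b>2^{-r}\}\big]\le2^{r(p-9)}\mathbb E[Z_b^p]\le2^{-9r-72\ell}.$$

*Part (b).* We claim that on the event $\{i\in A^+,|A^+|\ge2\}$,

$$\gamma_i\le\mu_g^*-\mu(A)+2^{-r}+Z_i.\tag{4}$$

Suppose first that $i$ is not the unique $g$-optimal arm, so that $\gamma_i=\mu_g^*-\mu_{g,i}$. If $i=j$, then $\mu(A)-\mu_{g,i}\le\xi$. Otherwise $\hat g_i\ge V-2^{-r}$, which gives $\mu(A)-\mu_{g,i}\le2^{-r}+Z_i$.

Suppose next that $i$ is the unique $g$-optimal arm, so that $\mu(A)=\mu_g^*$. If $j\ne i$, then $\gamma_i\le\mu(A)-\mu_{g,j}\le\xi$. If $j=i$, then $|A^+|\ge2$ forces $V-V'\le2^{-r}$, and

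$$\gamma_i\le\mu(A)-\mu(A\setminus\{j\})\le2^{-r}+\xi+\xi'.$$

This proves (4). Multiplying (4) by the indicator of the event and taking unconditional $L^9$ norms gives (b).

*Part (c) and the number of pulls.* Let $n_i$ count all pulls of arm $i$ in this call to Screen. We have $w_i\ge\hat c_i$, $w(A)=2\sum_{i\in A}\hat c_i$ and $w(A)/\min_iw_i\le2K$. Lemma 1 therefore gives

$$\sum_{i\in A}\hat c_in_i\le Cn\sum_{i\in A}\hat c_i,\qquad \Big(\sum_{i\in A}n_i^2\Big)^{1/2}\le Cn\sqrt K.$$

In particular $\sum_in_i\le CKn$, which is the stated bound on the number of pulls.

Let $d_i=|\hat c_i-\Delta_{f,i}|$ if $i\in A$ and $|A|\ge2$, and let $d_i=0$ otherwise. By the last display and the Cauchy–Schwarz inequality,

$$X\le\sum_{i\in A}(\hat c_i+d_i)n_i\le Cn\sum_i\Delta_{f,i}\mathbf 1\{i\in A,|A|\ge2\}+Cn\Big(K\sum_id_i^2\Big)^{1/2}.$$

For $i\in A$ we have $d_i\le|m-\mu_f^*|+|\hat f_i-\mu_{f,i}|+2^{-r}$. So $\|d_i\|_3\le C2^{-r}$ unconditionally. By Minkowski's inequality in $L^{3/2}$,

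$$\Big\|\Big(\sum_id_i^2\Big)^{1/2}\Big\|_3\le\Big(\sum_i\|d_i\|_3^2\Big)^{1/2}\le C\sqrt K\,2^{-r}.$$

Taking $L^3$ norms in the bound on $X$ proves (c). ∎

### Proof of Lemma 3

Call $s-r$ the *age* of level $r$ in epoch $s$. The level is due at age $0$. At an age in $[2^q,2^{q+1})$, it is due exactly when $2^q$ divides $s$. Hence it is due at exactly one age in each such interval, for $q\ge0$. This gives

$$\sum_{s\in\mathcal D}(s-r+1)\le1+\sum_{q:\,2^q\le k-r}2^{q+1}\le1+4(k-r).$$

Let $d$ be the largest due age that is at most $k-r$. If $d=0$, then $k=r$, because age $1$ is always due. If $d\in[2^q,2^{q+1})$, the next due age is below $2^{q+2}$, so $k-r+1<2^{q+2}\le4d$. In both cases $d+1\ge(k-r+1)/4$. ∎

### Proof of Proposition 1

*The estimate $m_k$.* Let $\bar f$ be the average reward of one MOSS run of length $n=K4^k$. Then $\mu_f^*-\bar f$ is the average gap of the pulled arms plus an average of martingale differences. By (K1),

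$$\mathbb E|\bar f-\mu_f^*|\le49\sqrt{K/n}+n^{-1/2}\le50\cdot2^{-k}.$$

If the median errs by more than $x2^{-k}$, then so do four of the seven independent runs. This has probability at most $35(50/x)^4$. Integrating the tail gives

$$\|m_k-\mu_f^*\|_3\le C2^{-k}.\tag{5}$$

Since $r\le k$ in every call to Screen, Lemma 2 applies to all of these calls.

*Duration and meter error.* Stage II of epoch $k$ makes at most $CK\sum_{r\le k}(k-r+1)4^r\le CK4^k$ pulls, and Stage I makes $7K4^k$. Summing over epochs gives the constant $C_0$.

A pull of arm $i$ with outcome $o$ adds

$$\Delta_{f,i}+(m_k-\mu_f^*)+(\mu_{f,i}-f(o))$$

to the meter. The last terms are martingale differences. So (5) and (K2) give $\|Y_k\|_3\le CK4^k2^{-k}+C\sqrt{K4^k}\le CK2^k$.

*Accuracy.* For $0\le r\le k$, let $A_r^k$ be the set stored at level $r$ at the end of epoch $k$. When a level is due, so are all higher levels that exist in that epoch. Hence, for $r\ge1$, the set $A_r^k$ is the output of a call whose input was $A_{r-1}^k$.

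The epoch of that call is deterministic, and by Lemma 3 the call used $\ell\ge(k-r+1)/4$. Summing the losses in Lemma 2(a) over the levels gives

$$\|\mu_g^*-\mu(A_r^k)\|_9\le\sum_{r'=1}^k2^{-r'-2(k-r'+1)}\le2^{-k}\qquad(0\le r\le k).\tag{6}$$

The first bound of Lemma 2(a), applied at level $k$, now gives $\|\Delta_{g,J_k}\|_3\le C2^{-k}$.

*Cost.* By Lemma 2(b) and (6), for all $1\le r\le s$,

$$\mathbb P(i\in A_r^s,\,|A_r^s|\ge2)^{1/3}\le C\min\{1,2^{-r}/\gamma_i\}^3.$$

The minimum is read as $1$ if $\gamma_i=0$. The bound also holds for $r=0$, since $\gamma_i\le1$.

A call at level $r$ in epoch $s$ has input $A_{r-1}^s$ and $\ell=s-r+1$. Lemma 2(c) and Lemma 3 therefore give

$$\sum_{s\le k}\|X_s\|_3\le C\sum_{r=1}^k(k-r+1)\Big(K2^r+\sum_i\Delta_{f,i}\,4^r\min\{1,2^{-r}/\gamma_i\}^3\Big).$$

The terms $K2^r$ contribute at most $CK2^k$. It remains to show that, for $\gamma\in[0,1]$,

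$$\sum_{r=1}^k(k-r+1)\,4^r\min\{1,2^{-r}/\gamma\}^3\le C\,h(\gamma,2^{-k}).\tag{7}$$

If $\gamma\le2^{-k}$, the left side is at most $2\cdot4^k=2h(\gamma,2^{-k})$. Otherwise let $\rho=\lfloor\log_2(1/\gamma)\rfloor$, so that $0\le\rho<k$. Then

$$4^r\min\{1,2^{-r}/\gamma\}^3\le2\gamma^{-2}2^{-|r-\rho|},\qquad k-r+1\le(k-\rho+1)(1+|r-\rho|).$$

So the left side of (7) is at most $C(k-\rho+1)\gamma^{-2}$. Since $k-\rho+1\le2+\log_2(\gamma2^k)$, this proves (7). ∎

### Proof of Theorem 1

Fix $\varepsilon>0$ and put $B=F+M\varepsilon+W(\varepsilon)$. It suffices to show that the regret is at most $CB$. Couple the actual run with the uninterrupted run so that they agree until exploration halts or the experiment ends.

Let

$$\eta=\max\{\varepsilon,\sqrt{C_0K/N}\},\qquad k_*=\max\{0,\lfloor\log_2(1/\eta)\rfloor\}.$$

Then $M2^{-k_*}\le2M\eta\le CB$. If $k_*\ge1$, then $2^{-k_*}\ge\eta$. In that case the uninterrupted run completes epoch $k_*$ by round $N$, and we have $W(2^{-k_*})\le W(\varepsilon)$ and $K2^{k_*}\le C\sqrt{KN}$. So Proposition 1 gives

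$$\sum_{k=1}^{k_*}\|X_k+Y_k\|_3\le CB.\tag{8}$$

This also holds when $k_*=0$, since the sum is then empty.

*Stage I.* Let $\bar k\ge1$ be the smallest integer with $K4^{\bar k}\ge N$. Because of the length of Stage I, no epoch after $\bar k$ is reached. Also $K2^{\bar k}\le2\sqrt{KN}$, since $N\ge K$. Truncating a MOSS run cannot increase its regret. By (K1), Stage I therefore contributes at most $\sum_{k\le\bar k}7\cdot49K2^k\le C\sqrt{KN}$.

*Stage II.* Epochs $k\le k_*$ contribute at most $CB$, by (8). In any epoch $k$ of the actual run, the meter never exceeds $M2^{-k}+1$. The sum of the $f$-gaps in that stage is therefore at most $M2^{-k}+1+Y_k$. So epochs $k_*<k\le\bar k$ contribute at most $M2^{-k_*}+CK2^{\bar k}\le CB$ in expectation.

*Commitment.* Let $\kappa$ be the last epoch in which an incumbent was installed, with $\kappa=0$ if there is none. Then $J=J_\kappa$. The bound $\|\Delta_{g,J_k}\|_3\le C2^{-k}$ holds trivially for $k=0$ as well. Hence

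$$M\,\mathbb E\big[\Delta_{g,J}\mathbf 1\{\kappa\ge k_*\}\big]\le\sum_{k\ge k_*}M\,\mathbb E[\Delta_{g,J_k}]\le CM2^{-k_*}\le CB.$$

Now suppose that $\kappa=k<k_*$. The uninterrupted run completes epoch $k+1$ by the deadline, so the actual run must have halted exploration in that epoch. Thus $X_{k+1}+Y_{k+1}>M2^{-k-1}$. By (8) and Markov's inequality,

$$\mathbb P(\kappa=k)\le C\min\{1,B2^k/M\}^3.$$

Hölder's inequality then gives

$$M\,\mathbb E\big[\Delta_{g,J}\mathbf 1\{\kappa<k_*\}\big]\le\sum_{k<k_*}M\|\Delta_{g,J_k}\|_3\,\mathbb P(\kappa=k)^{2/3}\le C\sum_{k\ge0}\min\Big\{M2^{-k},\frac{B^2}{M2^{-k}}\Big\}.$$

Split the last sum according to whether $M2^{-k}\le B$. Each part is a geometric series with sum at most $2B$. Adding the contributions of the two stages and the commitment, and taking the infimum over $\varepsilon$, proves the theorem. ∎

## Appendix B. Missing Proofs in Section 5

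### Proof of Theorem 2

If all $f$-gaps are zero, then $\Phi_M(\mathcal I)=0$ and there is nothing to prove. Otherwise $W$ is positive, continuous and nonincreasing, so some $\varepsilon>0$ satisfies $W(\varepsilon)=M\varepsilon$. Then $\Phi_M(\mathcal I)\le2M\varepsilon$.

If $M\varepsilon\le F$, the claimed lower bound is negative. So assume $M\varepsilon>F$. This gives $\varepsilon>\sqrt{K/N}$ and $M\varepsilon>\sqrt{KN}$, and hence $K<M\varepsilon^2$.

Put $\beta=2^{-19}v^2\lambda^{-3}$. We will show that under $\mathcal I$, every arm $i$ satisfies

$$\mathbb E[T_i]\ge\beta\,h(\gamma_i,\varepsilon)-\sqrt{N/K}.\tag{9}$$

Multiplying by $\Delta_{f,i}\le1$ and summing then gives $\mathrm{REG}_{\exp}(\mathcal I)\ge\beta M\varepsilon-\sqrt{KN}$, which implies the theorem.

Fix $i$ and define

$$\bar\gamma=\max\{\gamma_i,\varepsilon\},\qquad \theta=(\varepsilon/\bar\gamma)^{1/3},\qquad s=4\sqrt{\lambda/v},\qquad u=64\lambda s\bar\gamma,\qquad \varepsilon'=s\theta\bar\gamma.$$

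Note that $\theta\le1$ and $s\ge4$, so $\varepsilon\le\theta\bar\gamma\le\varepsilon'$.

If $u>v/2$, then $\bar\gamma>(v/\lambda)^{3/2}/512\ge\beta$. By (2), $\beta h(\gamma_i,\varepsilon)\le\bar\gamma\, h(\bar\gamma,\varepsilon)\le1/\varepsilon\le\sqrt{N/K}$, so (9) holds. From now on assume $u\le v/2$.

**Step 1: two neighbors.** Let $v_i=\mathrm{Var}_{\nu_i}(g)\ge v$. Obtain $\mathcal I^+$ and $\mathcal I^-$ by replacing $\nu_i$ with

$$d\nu_i^\pm=\big(1\pm u(g-\mu_{g,i})/v_i\big)\,d\nu_i.$$

These densities lie in $[1/2,3/2]$ and integrate to one. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, we have $\mathrm{KL}(\nu_i,\nu_i^\pm)\le u^2/v$.

The $g$-mean of arm $i$ moves by exactly $\pm u$. Its $f$-mean moves by $u|\mathrm{Cov}_{\nu_i}(f,g)|/v_i\le u/(4v)$ in absolute value. So no $f$-gap grows by more than $u/(4v)$.

**Step 2: the neighbors have a small price.** Let $\gamma_j'$ denote the gaps in either neighbor. We claim that for all $j$,

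$$h(\gamma_j',\varepsilon')\le4\theta^{-2}h(\gamma_j,\varepsilon).\tag{10}$$

If $\gamma_j<2\bar\gamma$, then $h(\gamma_j,\varepsilon)\ge1/(4\bar\gamma^2)$ and $h(\gamma_j',\varepsilon')\le(\theta\bar\gamma)^{-2}$. So (10) holds.

If $\gamma_j\ge2\bar\gamma$, then $\gamma_j>\gamma_i$. Hence $j\ne i$. Also $j$ is $g$-suboptimal in $\mathcal I$, because an optimal arm has the smallest $\gamma$. The best $g$-mean in either neighbor is at least $\max_{l\ne i}\mu_{g,l}\ge\mu_g^*-\gamma_i$. Therefore $\gamma_j'\ge\gamma_j-\gamma_i\ge\gamma_j/2$, and (10) follows from (2) and monotonicity.

Now evaluate (1) at $\varepsilon'$. By (10) and Step 1,

$$\Phi_M(\mathcal I^\pm)\le M\varepsilon'+4\theta^{-2}M\varepsilon+\frac u{4v}\cdot\frac K{\varepsilon'^2}.$$

Since $\varepsilon=\theta^3\bar\gamma$, the second term equals $4M\theta\bar\gamma\le M\varepsilon'$. Since $K<M\varepsilon^2$ and $s^2=16\lambda/v$, the third term is at most $Ms\theta^4\bar\gamma\le M\varepsilon'$. Also $F<M\varepsilon'$. The hypothesis of the theorem thus gives

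$$\mathrm{REG}(\mathcal I^\pm)\le4\lambda M\varepsilon'.$$

**Step 3: change of measure.** In $\mathcal I^+$, the $g$-mean of arm $i$ exceeds every other $g$-mean by at least $u-\gamma_i\ge u/2$. In $\mathcal I^-$, it trails the best one by at least $u/2$. Hence both $\mathbb P_{\mathcal I^+}(J\ne i)$ and $\mathbb P_{\mathcal I^-}(J=i)$ are at most $8\lambda\varepsilon'/u=\theta/8$.

Under $\mathcal I$, one of the events $\{J\ne i\}$ and $\{J=i\}$ has probability at least $1/2$. Applying (K3) to that event and the corresponding neighbor gives

$$\mathbb E[T_i]\,\frac{u^2}v\ge\mathrm{kl}\Big(\frac12,\frac\theta8\Big)\ge\frac12\log\frac2\theta\ge\frac16\Big(1+\log\frac{\bar\gamma}\varepsilon\Big).$$

Since $u^2=2^{16}\lambda^3\bar\gamma^2/v$, we conclude that $\mathbb E[T_i]\ge\beta h(\gamma_i,\varepsilon)$. This proves (9). ∎

### Proof of Proposition 2

Here $F=2\sqrt{2N}$. Let both arms have Bernoulli$(1/2)$ $g$-rewards and deterministic $f$-rewards. Let $n$ be the expected number of pulls of arm 2 in the exploration stage. Since the policy is cost-blind, $n$ does not depend on the $f$-rewards.

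First take the $f$-rewards to be $(1,0)$. The regret is then at least $n$, while $\Phi_M\le2N^{2/3}$. So $n+1\le C\lambda N^{2/3}$.

Next take the $f$-rewards to be $(0,0)$, so that $\Phi_M=0$ whatever the $g$-rewards are. Some arm is chosen for commitment with probability at least $1/2$. Let $u=1/(8\sqrt{n+1})$, and move the $g$-mean of arm 2 to $1/2\pm u$, with the sign that makes this choice wrong.

Since $\mathrm{kl}(1/2,1/2\pm u)\le4u^2$, (K3) shows that the probability of this choice changes by at most $\sqrt{2nu^2}\le1/4$. Thus $Nu/4\le\lambda F$. Combining the two bounds,

$$\sqrt N\le C\lambda\sqrt{n+1}\le C\lambda^{3/2}N^{1/3},$$

which gives $\lambda\ge cN^{1/9}$. ∎

## Appendix C. Missing Proofs in Section 6

### Proof of Theorem 3

Replace $f$ by $(f-\inf f)/\omega_f$, $g$ by $(g-\inf g)/\omega_g$, and $M$ by $M\omega_g/\omega_f$. This divides every regret by $\omega_f$. We may therefore assume $\omega_f=\omega_g=1$ and $D=\omega_{f-g}\le2$. We must show that the minimax regret is $\Theta(F+(DK)^{1/3}M^{2/3})$.

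**Upper bound.** If $b$ is an $f$-optimal arm, then

$$\Delta_{f,i}\le\mu_{g,b}-\mu_{g,i}+D\le\gamma_i+D.$$

So $\Gamma\le DK$, and Corollary 1 applies.

**A direction of conflict.** For a distribution $P$, write $Pf$ and $Pg$ for its mean rewards. Let $S$ be the closure of the set of vectors $(Qf-Pf,\ Qg-Pg)$, over finitely supported $P$ and $Q$. This set is compact, convex, symmetric about the origin, and contained in $[-1,1]^2$. It contains points of the form $(1,y)$ and $(x,1)$, and a point $z$ with $z_1-z_2=D$.

We claim that $S$ contains a point whose first coordinate is at least $D/4$ and whose second coordinate is at most $0$. If $1-x\ge D/2$, take $\frac12[(1,y)-(x,1)]$. Otherwise take

$$\tfrac12\big[z-z_2(x,1)\big]=\big(\tfrac12(D+z_2(1-x)),\ 0\big).$$

Consequently, for each $t\in(0,1/8]$ there are finitely supported $P_0,Q_0$ with

$$Q_0f-P_0f\ge D/5,\qquad Q_0g-P_0g\le t/2.$$

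When $D=0$, we simply take $P_0=Q_0$.

**The hard instances.** Choose outcomes $o_0,o_1$ with $g(o_1)-g(o_0)\ge1/2$, and let $U$ be uniform on them. Put

$$P=\tfrac12(P_0+U),\qquad Q=\tfrac12(Q_0+U),\qquad P'=P+t(\delta_{o_1}-\delta_{o_0}).$$

Then $Qf-Pf\ge D/10$ and $P'g\ge\max\{Pg,Qg\}+t/4$. Since $P'$ gives mass at least $1/8$ to each of $o_0$ and $o_1$, the chi-square bound gives $\mathrm{KL}(P,P')\le16t^2$.

Let $\mathcal I_0=(Q,P,\dots,P)$. For $i\ge2$, obtain $\mathcal I_i$ from $\mathcal I_0$ by giving arm $i$ the law $P'$. Fix a policy and let $n=\sum_{i\ge2}\mathbb E_{\mathcal I_0}[T_i]$. By (K3) and Jensen's inequality,

$$\frac1{K-1}\sum_{i\ge2}\mathbb P_{\mathcal I_i}(J=i)\le\frac1{K-1}+\sqrt{\frac{8t^2n}{K-1}}.$$

Since $K\ge3$, the right side is at most $3/4$ when $n\le(K-1)/(128t^2)$. Therefore

$$n>\frac{K-1}{128t^2}\qquad\text{or}\qquad\max_{i\ge2}\mathbb E_{\mathcal I_i}[\Delta_{g,J}]\ge\frac t{16}.\tag{11}$$

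**The three terms.** First take $t=\sqrt{(K-1)/(128N)}\le1/8$. Since $n\le N$, the first alternative in (11) is impossible. Thus every policy has $\mathbb E[\Delta_{g,J}]\ge c\sqrt{K/N}$ on some instance, which gives the term $M\sqrt{K/N}$.

Next apply this conclusion to the pair $(f,f)$, with $J$ the arm pulled in a uniformly random round. Then $N\,\mathbb E[\Delta_{f,J}]=\mathrm{REG}_{\exp}$, which gives the term $\sqrt{KN}$.

Finally, suppose $0<DK\le M$ and take $t=\frac18(DK/M)^{1/3}$. The regret on $\mathcal I_0$ is at least $Dn/10$. By (11), the worst-case regret is at least

$$\min\Big\{\frac{D(K-1)}{1280\,t^2},\ \frac{Mt}{16}\Big\}\ge c\,(DK)^{1/3}M^{2/3}.$$

If instead $D=0$ or $DK>M$, then $(DK)^{1/3}M^{2/3}\le DK\le2\sqrt{KN}$, and this term is already covered. The largest of the three terms is at least a third of their sum, which completes the proof. ∎
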